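\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cC}{\mathcal C}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\bn}{\mathbf n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Recovery Thresholds for Weak Core--Periphery Structure\\ in Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
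\maketitle

\begin{abstract}
In the core--periphery random geometric graph, $n$ uniform points of $[0,1]^m$ are joined within a radius that is larger when an endpoint belongs to a small hidden core. Only the graph is observed. For every $m\ge2$, we determine how weak the core can be and still be recovered. Let the ratios of the radii tend to one, and let $\lambda$ be the expected number of extra edges that a core vertex gains. When the mean degree is polynomial in $n$, the threshold for almost exact recovery is
\[
\lambda\asymp(\log\log n)^{(m+1)/2}.
\]
Below it, no estimator improves on the empty set. A block model would need $\lambda$ at least of the order of the square root of the degree, while with observed positions any diverging $\lambda$ would do. For exact recovery of a core of polynomial size we find the sharp threshold, including the constant, for all mean degrees much larger than $\log n$ and much smaller than $n$. It is the maximum of $m+1$ explicit terms, one for each dimension of face of the cube. The proofs rest on a local rigidity estimate for random geometric graphs at the scale of the inverse degree.
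\end{abstract}

\noindent\emph{MSC:} 60D05, 05C80, 62H30.\quad \emph{Keywords:} random geometric graph, core--periphery structure, recovery threshold, rigidity, branching process.

\section{Introduction}

A network has core--periphery (CP) structure when a small group of vertices is better connected than the others, both internally and to the rest of the network \cite{BE00}. Most statistical theory for finding this group uses models with conditionally independent edges \cite{ZMN15,YSM25}. In a CP block model with mean degree of order $N$, a core vertex must gain at least of order $\sqrt N$ edges to be visible, since a smaller gain is lost in the fluctuation of its degree.

Spatial networks are more often modelled by random geometric graphs \cite{Pen03}. Yuan \cite{Yuan} introduced the core--periphery random geometric graph (CP-RGG), in which core vertices have a longer connection radius and the positions are hidden. For fixed ratios of the radii he found the thresholds for detection and almost exact recovery, using induced stars as certificates of core membership. For exact recovery he obtained a sharp constant in a one-dimensional case. For $m\ge2$ his sufficient and necessary conditions differ by a factor of at least $4^{m+1}$, and this factor diverges as the radii approach each other. His sufficient conditions also require that the core avoid the boundary or that one radius exceed twice another.

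This leaves open how strong a spatial core must be in order to be found. We answer that question for $m\ge2$, letting the ratios of the radii tend to one and measuring strength by the expected number $\lambda$ of extra edges at a core vertex. Table~\ref{tab} lists the results.

For polynomial mean degree, almost exact recovery has threshold $\lambda\asymp(\log\log n)^{(m+1)/2}$ (Theorem~\ref{thm:almost}). Thus in the plane, a vertex with $\sqrt n$ neighbours can be recognised from $O((\log\log n)^{3/2})$ extra edges, and it cannot be recognised from much fewer. This threshold is caused entirely by the positions being hidden. The obstruction is a coordinated displacement of many vertices, so it is invisible to the usual lower bound that reveals everything except one vertex.

For exact recovery we find the sharp threshold $\lambda_*$ (Theorem~\ref{thm:exact}). For small cores it is $\log(np_n)$, where $np_n$ is the expected core size, and the obstruction is the empty annulus of \cite{Yuan}. For larger cores another obstruction takes over: a core vertex near the boundary imitates a peripheral vertex that lies slightly deeper in the cube. The theorem also locates the threshold of the fixed-radius model within a factor $1\pm\varepsilon$ when the radii are close (Corollary~\ref{cor}).

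\begin{table}[t]
\centering
\caption{Recovery of a weak core for $m\ge2$. The threshold $\lambda_*$ is defined in \eqref{eq:star}.}\label{tab}
\smallskip\small
\begin{tabular}{@{}ll@{}}
\toprule
Regime & Recovery\\ \midrule
$\lambda\ge K_1(\log\log n)^{(m+1)/2}$ & Almost exact recovery is possible\\
$\lambda\le K_2(\log\log n)^{(m+1)/2}$ & No estimator improves on the empty set\\ \midrule
$\lambda\ge(1+\varepsilon)\lambda_*$ & Exact recovery is possible\\
$\lambda\le(1-\varepsilon)\lambda_*$ & Exact recovery is impossible\\ \bottomrule
\end{tabular}
\end{table}

Sharp recovery thresholds are known for geometric block models with observed positions \cite{GNW24,GJ25}. With hidden positions, the algorithms of \cite{GMPS23,YS26} use common neighbours, and the guarantee of Yu and Su \cite{YS26} on the circle needs an excess of the order of the square root of the degree. Positions and distances are estimated from the graph in \cite{DMM18,DDHM22,HJM26}. In particular, Dani, D\'iaz, Hayes and Moore \cite{DDHM22} give an efficient global reconstruction, whose error bound in the plane exceeds the typical spacing of the points. We need local accuracy far below that spacing, and without any logarithmic loss. Lemma~\ref{lem:rigid} provides it: for polynomial degree, most positions are locally determined to within a constant times the radius divided by the degree.

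Section~\ref{sec:model} defines the model and the recovery criteria. The results are in Section~\ref{sec:results} and their proofs in Section~\ref{sec:proofs}.

\section{Model and recovery criteria}\label{sec:model}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $B(x,\rho)$ for an open ball, $V_m$ for the volume of the unit ball and $\sigma$ for the uniform probability measure on $\mathbb S^{m-1}$. The letter $e$ denotes a unit vector. The \emph{shell} of width $w$ about $x$ is
\[
\Sigma(x,w)=\{z:\ ||z-x|-1|\le w\}.
\]

\subsection{The graph model}

\begin{definition}[CP-RGG \cite{Yuan}]
Give the vertices $1,\dots,n$ independent uniform positions $X_i\in[0,1]^m$ and, independently, i.i.d.\ Bernoulli$(p_n)$ labels $Z_i$. Join $i$ and $j$ if $|X_i-X_j|$ is less than $r_np_{00}$, $r_np_{10}$ or $r_np_{11}$, for $Z_i+Z_j=0$, $1$ or $2$ respectively. Here $p_{11}\ge p_{10}>p_{00}>0$. The \emph{core} is $\cC=\{i:Z_i=1\}$, and the other vertices are \emph{peripheral}.
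\end{definition}

We allow $p_{10}$ and $p_{11}$ to depend on $n$, write $p=p_n$, and from now on measure lengths in units of $r_np_{00}$. The positions are then uniform on $Q=[0,\ell]^m$ with $\ell=1/(r_np_{00})$, and the three radii are $1$, $1+\delta$ and $1+\delta'$, where $\delta=p_{10}/p_{00}-1$ and $\delta'=p_{11}/p_{00}-1$. Put
\[
N=\frac n{\ell^m},\qquad \lambda=V_mN\bigl((1+\delta)^m-1\bigr)=V_mnr_n^m(p_{10}^m-p_{00}^m).
\]
The mean degree is about $V_mN$, and $\lambda\sim mV_mN\delta$ as $\delta\to0$.

\subsection{Recovery of the core}

An estimator $\hC$ is a set of vertices computed from the graph $G$ and the parameters. It achieves \emph{exact recovery} if $\P(\hC=\cC)\to1$, and \emph{almost exact recovery} if $|\hC\triangle\cC|/|\cC|\to0$ in probability. Recovery is \emph{possible} if some estimator achieves it.

\section{Results}\label{sec:results}

Fix $m\ge2$, $\alpha\in(0,1)$ and $A\ge1$. Our standing assumption is
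\begin{equation}\label{eq:A}
\ell\to\infty,\qquad \frac N{\log n}\to\infty,\qquad \delta\to0,\qquad \delta'\le A\delta,\qquad p\le n^{-\alpha},\qquad np\to\infty .
\end{equation}

\subsection{Almost exact recovery}

\begin{theorem}\label{thm:almost}
Assume \eqref{eq:A} and $n^\alpha\le N\le n^{1-\alpha}$. There are constants $K_1,K_2>0$, depending only on $m,\alpha,A$, such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item If $\lambda\ge K_1(\log\log n)^{(m+1)/2}$, then almost exact recovery is possible.
\item If $\lambda\le K_2(\log\log n)^{(m+1)/2}$, then for every estimator and every $\varepsilon>0$,
\[
\P\bigl(|\hC\triangle\cC|\ge(1-\varepsilon)|\cC|\bigr)\to1 .
\]
\end{enumerate}
\end{theorem}

With observed positions, $\lambda$ could diverge arbitrarily slowly. One would select the vertices that have two edges longer than $1$. A core vertex has them with probability $1-o(1)$, and a peripheral vertex with probability $O(p^2\lambda^2)=o(p)$.

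Here is the origin of the exponent. To disguise a core vertex, we pull its outermost neighbours inwards by about $\delta$. Each moved vertex forces others at distance nearly $1$ to move, and a cascade develops. A displacement persists for $h$ generations if each step loses a fraction $1/h$ of it. That allows an angle of order $h^{-1/2}$ and a slack of order $\delta/h$, so each vertex has about $\lambda h^{-(m+1)/2}$ suitable successors. The cascade therefore grows for about $\lambda^{2/(m+1)}$ generations. Its cost in probability is roughly exponential in its size, and must be weighed against the prior odds $1/p$. The two balance when $\lambda^{2/(m+1)}\asymp\log\log n$.

\subsection{Exact recovery}

For $0\le k\le m$ let $O_k=\{e\in\mathbb S^{m-1}:e_1,\dots,e_k\ge0\}$, and define
\begin{equation}\label{eq:star}
\kappa_k=\min_{a\in\R^m}\int_{O_k}|1-\ip ae|\,\sigma(de),\qquad
\lambda_*=\max_{0\le k\le m}\frac{\log(np\,\ell^{-k})}{\kappa_k}.
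\end{equation}
Then $1=\kappa_0\ge\kappa_1\ge\dots\ge\kappa_m>0$.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:A} and $np\ge n^\alpha$, and fix $\varepsilon\in(0,1)$. There is $c>0$ such that the following hold for large $n$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item If $\lambda\ge(1+\varepsilon)\lambda_*$, some estimator satisfies $\P(\hC=\cC)\ge1-n^{-c}$.
\item If $\lambda\le(1-\varepsilon)\lambda_*$, every estimator satisfies $\P(\hC=\cC)\le n^{-c}$.
\end{enumerate}
\end{theorem}

About $np\,\ell^{-k}$ core vertices lie near the faces of codimension $k$. The smallest expected number of vertices that distinguish one of them, at $x$, from a peripheral vertex at $x+\delta a$ is about $\kappa_k\lambda$.

In the plane, $O_1$ and $O_2$ are arcs of half-angle $\phi=\pi/2$ and $\phi=\pi/4$. By symmetry and convexity we may take $a$ along the axis of the arc, and differentiation gives the minimum $(\phi-2\phi_0)/\pi$, where $2\sin\phi_0=\sin\phi$. Hence $\kappa_1=\frac16$ and $\kappa_2=\frac14-\frac2\pi\arcsin\frac{\sqrt2}4\approx0.02$. For $np=n^s$ and $N=n^{t+o(1)}$,
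\[
\frac{\lambda_*}{\log n}\to\max\Bigl\{s,\ 6s-3(1-t),\ \frac{s+t-1}{\kappa_2}\Bigr\}.
\]
When $t=0$, the sides of the square set the threshold as soon as $s>3/5$.

\begin{corollary}[Fixed radii]\label{cor}
Given $m\ge2$, $\alpha$, $A$ and $\varepsilon$, there is $\delta_0>0$ with the following property. Let $p_{00},p_{10},p_{11}$ be fixed, with $\delta\le\delta_0$ and $\delta'\le A\delta$, and let $r_n\to0$ and $n^\alpha\le np\le n^{1-\alpha}$. Then exact recovery is possible if $\lambda\ge(1+\varepsilon)\lambda_*$, and impossible if $\varepsilon\lambda_*\le\lambda\le(1-\varepsilon)\lambda_*$.
\end{corollary}

These results are information-theoretic, and we do not claim polynomial running time. We do not determine the best constants in Theorem~\ref{thm:almost}, or the exact recovery constant for widely separated radii.

\section{Proofs}\label{sec:proofs}

\paragraph{Proof strategy.} We set aside a fraction of the vertices and embed the graph that they induce. Any evenly spread embedding is locally very close to the true one (Lemma~\ref{lem:rigid}). We then locate each remaining vertex from its edges to this set (Lemma~\ref{lem:loc}). Given the embedded vertices, the resulting errors are independent. For exact recovery we test whether a unit ball can explain the neighbours of a vertex. This two-stage plan is familiar from block models \cite{ABH16}.

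For almost exact recovery that test has too many false positives. We replace the star certificate of \cite{Yuan} by a tree of nearly taut edges, of depth about $\log\log n$, which is misleading only if exponentially many vertices are mislocated together. The count resembles the witness trees used in load balancing \cite{Voc03}, and similar doubly exponential tails occur for Lipschitz functions on expanders \cite{PSY13}. Both converses extend the observation of \cite{Yuan} that a label can sometimes be changed without changing the graph. Here positions change as well.

\paragraph{Conventions.} Fix $\beta\in(0,\frac13]$ and a deterministic set $\cB$ of $\lceil\beta n\rceil$ vertices, the \emph{base}. The other vertices form the \emph{pool}. It suffices to classify the pool, because we can repeat the procedure with a second, disjoint base. Constants $c,C$ may depend on $m,\alpha,A,\beta$, and $n$ is large. An event is \emph{very likely} if it fails with probability $O(n^{-3})$. Put
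\[
M=\frac N{\log n},\qquad \Lambda=\frac{\log n}{\log M},\qquad \bar p=\Bigl(p+\frac1M\Bigr)^{1/2},\qquad \tau=\frac\Lambda N+\bar p^{1/10}\delta .
\]
Then $1\le\Lambda=o(\log n)$ and $\bar p\to0$. Our localisation accuracy is $\tau$, and
\begin{equation}\label{eq:tau}
\tau\le C/N\ \text{ if }N\ge n^\alpha\text{ and }\lambda\le(\log n)^2,\qquad \tau=o(\delta)\ \text{ if }\lambda\ge c\log n .
\end{equation}
We use the following consequence of the relative Vapnik--Chervonenkis inequality \cite[Theorem~5.1]{BBL05}.
\begin{itemize}
\item[(VC)] For at most $n$ i.i.d.\ points and a class of bounded VC dimension, it is very likely that every set with expected count at least $C\log n$ receives at least half its expected count.
\end{itemize}
We apply it only to semialgebraic sets of bounded complexity.

\subsection{Lemmas}

For $t\ge0$ let
\[
\cK_t(z)=\ind\{|z|\le3\}\bigl[(|z|+t)^{-1}+(|2-|z||+t)^{-1/2}\bigr],\qquad \cK=\cK_0 .
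\]
For $x\in Q$ choose a coordinate orthant pointing from $x$ towards the centre of $Q$, spanned by unit vectors $b_1,\dots,b_m$. For $w\le\frac14$, the $2m$ \emph{pieces} of $x$ at scale $w$ are
\[
\bigl\{x+\rho e:\ e\text{ in the orthant},\ |e-b_i|\le\tfrac1{2\sqrt m},\ \tfrac w2<\pm(\rho-1)<w\bigr\}.
\]
They lie in $Q$ and have volume at least $c_0w$, with $c_0=c_0(m)>0$. Put $\Gamma=24\sqrt m$ and $u_*=1/(4\sqrt m)$.

\begin{lemma}[Shells]\label{lem:geo}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item If $s\le t\le\frac14$, then $\vol(\Sigma(x,s)\cap\Sigma(x',t))\le Cst\,\cK_t(x-x')$.
\item If $\Gamma w\le|u|\le u_*$, then on some piece of $x$ at scale $w$, the function $z\mapsto|z-x-u|-1$ has absolute value at least $5w$ and sign opposite to that of $|z-x|-1$.
\item For $x\in Q$ and $x'\in\R^m$, the set $Q\cap B(x,2)\cap(B(x,1)\triangle B(x',1))$ has volume at least $c\min(1,|x-x'|)$.
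\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is a standard estimate. Let $d=|x-x'|$. If $d\le Ct$, use $\vol\Sigma(x,s)\le Cs$. Otherwise fix $\rho$ with $|\rho-1|\le s$. By the law of cosines, $x+\rho e\in\Sigma(x',t)$ forces $\ip e{x'-x}/d$ to lie within $Ct/d$ of $d/2$. Under $\sigma$ this variable has density at most $C(1-y^2)^{-1/2}$ at $y$. So the event has probability at most $Ct\,\cK_t(x-x')$, and we integrate over $\rho$.

(b) Choose $i$ with $|\ip u{b_i}|\ge|u|/\sqrt m$. On the $i$th cap, $\ip ue$ has constant sign and absolute value at least $|u|/(2\sqrt m)$. Also
\begin{equation}\label{eq:lin}
0\le|\rho e-u|-\rho+\ip ue\le|u|^2 .
\end{equation}
Take the outer piece if the sign is positive and the inner piece otherwise.

(c) For $|x-x'|\le u_*$ this follows from (b). For larger distances it follows by compactness, since an open part of a unit sphere determines its centre when $m\ge2$.
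\end{proof}

Let $\xi=M^{-1/(4m)}$ and partition $Q$ into congruent cubes with side in $[\xi,2\xi]$. A choice of positions in $Q$ and labels for the base is \emph{balanced} if each of these cubes contains between $1-\xi$ and $1+\xi$ times its share of the points, and each unit ball contains at most $\bar pN$ points with label $1$.

\begin{lemma}[Counts]\label{lem:count}
The following are very likely.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item The true configuration of the base is balanced.
\item Every piece at a scale $w\ge C_1/M$ contains at least $c_0\beta Nw/2$ base vertices.
\item For every $z\in Q$ there is a set $J_z$ of $\lceil C_0\Lambda\rceil$ base vertices such that, for all $S\subseteq\cB$,
\[
\sum_{j\in S\setminus J_z}\cK(z-X_j)\le C|S|^{1/3}N^{2/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Chernoff's bound, since $N\xi^{m+2}\gg\log n$ and $\bar pN\gg pN+\log n$. Part (b) is (VC).

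For (c), take a dyadic $a\in[1,N]$ and a point $z'$ of an $N^{-2}$-net of $Q$. The sets $\{\cK(z-\cdot)>a\}$ with $|z-z'|\le N^{-2}$ all lie in one set of volume at most $Ca^{-2}$. For large $C'$, this set contains at least $s=C'(Na^{-3/2}+\Lambda)$ base vertices with probability at most $(3\sqrt a)^{-s}$. If $a\le\sqrt M$ then $s\ge C'\log n$, and otherwise $a^{-s/2}\le n^{-C'/4}$. A union bound and monotonicity in $a$ give
\[
\#\{j\in\cB:\cK(z-X_j)>a\}\le CNa^{-3/2}+C_0\Lambda\qquad\text{for all }z\in Q,\ a>0,
\]
where the case $a<1$ uses (a). Let $J_z$ consist of the vertices with the largest values of $\cK(z-X_j)$. The sum in (c) is then at most $\int_0^\infty\min(|S|,CNa^{-3/2})\,da$.
\end{proof}

The \emph{patch} at $z\in Q$ is the box $\Omega(z)=Q\cap(z+[-20,20]^m)$. The next lemma says that large vertex sets cannot avoid distances just above, or just below, $1$. Its expectation bound is a cut-norm sampling argument in the spirit of \cite{RV07}.

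\begin{lemma}[Mixing]\label{lem:mix}
There are very likely events $\mathcal M_n$ with the following property. Along any subsequence, take outcomes in $\mathcal M_n$, points $z_n\in Q$, a sign, and $w_n\to0$ with $Nw_n\to\infty$. Let $S_n,S_n'$ be sets of base vertices in $\Omega(z_n)$ such that no $(i,j)\in S_n\times S_n'$ has $0<\pm(|X_i-X_j|-1)<w_n$. Suppose that the counting measures of $\{X_i-z_n\}_{i\in S_n}$ and $\{X_j-z_n\}_{j\in S_n'}$, divided by $N$, converge weakly to bounded densities $g$ and $g'$. Then
\[
\iint g(x)g'(x+e)\,\sigma(de)\,dx=0 .
\]
\end{lemma}

\begin{proof}
Fix an integer $k$. Let $\sigma_w$ be the uniform probability density on $\{0<\pm(|x|-1)<w\}$. Since $m\ge2$, the Fourier transform $\hat\sigma$ is continuous and vanishes at infinity. So there are $s_k>0$ and a continuous, compactly supported $\varphi\ge0$ such that $\hat\varphi$, and $\hat\sigma_w$ for all $w\le s_k$, are uniformly within $1/k$ of $\hat\sigma$. Put $W=\varphi-\sigma_w$. Decreasing $s_k$, we have $\int W^2\le C/w$.

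Choose at most $Cn$ boxes in $Q$, with volumes in $[1,C]$, so that every patch lies in one of them. Fix such a box $\Omega$ and a dyadic $w\in[k^2/N,s_k]$. Condition on which base vertices lie in $\Omega$. By Lemma~\ref{lem:count}(a) we may suppose that there are at most $CN$ of them. Let $\Phi$ be the maximum of $\sum_{i\in S,j\in S',i\ne j}\varphi(X_i-X_j)$ over pairs of sets of these vertices that have no forbidden distance at width $w$. For such sets we may replace $\varphi$ by $W$. Dropping the constraint and averaging over a random bipartition of the vertices gives
\[
\E\Phi\le4\max_I\E\sup_{0\le g,g'\le1}\iint g(x)W(x-y)g'(y)\,\mu_I(dx)\mu_{I^c}(dy),
\]
where $\mu_I$ and $\mu_{I^c}$ are the independent counting measures of the two parts.

For a fixed finite measure $\nu$ in place of $\mu_{I^c}$, the supremum equals
\[
\sup_{g'}\sum_{i\in I}\Bigl(\int W(X_i-y)g'(y)\,\nu(dy)\Bigr)_+ .
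\]
By symmetrisation and the contraction inequality \cite[Theorem~4.12]{LT91}, its expectation exceeds the supremum with $\E\mu_I$ in place of $\mu_I$ by at most
\[
C\int\E\Bigl|\sum_{i\in I}\epsilon_iW(X_i-y)\Bigr|\nu(dy)\le C\nu(\Omega)\sqrt{N/w},
\]
where the $\epsilon_i$ are independent signs. Apply this to each part in turn, and bound the resulting deterministic supremum by Plancherel's identity. This yields
\[
\E\Phi\le CN^2\bigl(k^{-1}+(Nw)^{-1/2}\bigr)\le CN^2/k .
\]

Moving one point changes $\Phi$ by at most $CN\|\varphi\|_\infty$, because the point can be deleted from $S$ and $S'$. By the bounded differences inequality, $\Phi\le CN^2/k$ except with probability $\exp(-c_kN)$. As $N\gg\log n$, this holds for all boxes, widths and signs except with probability $n^{-4}$, once $n\ge n_k$. Take $n_k\ge k$, and let $\mathcal M_n$ require it for all $k$ with $n_k\le n$. In the situation of the lemma we obtain $\ip g{\varphi*g'}\le C/k$ for every $k$. Plancherel's identity now gives $\ip g{\sigma*g'}=0$.
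\end{proof}

We compactify $\R^m$ as the hemisphere $\mathbb H=\{(a_0,a_1)\in\R\times\R^m:a_0\ge0,\ a_0^2+|a_1|^2=1\}$. A point with $a_0>0$ is called \emph{finite} and is identified with $v=a_1/a_0$. The next lemma is an infinitesimal analogue of the Beckman--Quarles theorem \cite{BQ53}.

\begin{lemma}[Infinitesimal rigidity]\label{lem:inf}
There is $\eta_0=\eta_0(m)>0$ with the following property. Let $\Omega$ be a box with sides in $[20,40]$, and let $(\mu_x)_{x\in\Omega}$ be a measurable family of probability measures on $\mathbb H$. Suppose that for almost all $(x,e)$ with $x,x+e\in\Omega$,
\begin{equation}\label{eq:flex}
\ip{a_0'a_1-a_0a_1'}e=0\quad\text{for }\mu_x\otimes\mu_{x+e}\text{-almost all }(a,a').
\end{equation}
Suppose also that $\vol\{x:\mu_x(|v|\le1)=0\}\le\eta_0$. Then $\mu_x$ is almost everywhere the point mass at $V(x)=b+Sx$, where $S$ is a skew-symmetric matrix and $\sup_\Omega|V|\le C$.
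\end{lemma}

\begin{proof}
By Fubini's theorem the following holds for almost every $x$. Suppose that $\mu_{x+e}$ charges finite points for all $e$ in a set $E$ with $\sigma(E)>0$. No nonzero vector is orthogonal to almost all of $E$. Hence \eqref{eq:flex} forces $\mu_x$ to be a point mass at a finite $v(x)$. If moreover $\sigma(E)\ge\frac12$ and these $\mu_{x+e}$ charge $\{|v|\le R\}$, then $|\ip{v(x)}e|\le R$ on half the sphere, so $|v(x)|\le CR$.

Let $\Omega_t$ be the set of points of $\Omega$ at distance more than $t$ from its boundary. The measure $\sigma*\sigma$ is absolutely continuous. So if $\eta_0$ is small and $x\in\Omega_2$, then $\mu_{x+e+e'}$ charges $\{|v|\le1\}$ for at least three quarters of the pairs $(e,e')$. Applying the previous paragraph twice shows that $v$ is defined and bounded by $C$ almost everywhere on $\Omega_2$.

Mollify $v$. The smooth field, still called $v$, satisfies $\ip{v(x+e)-v(x)}e=0$ whenever $x,x+e\in\Omega_3$. Hence
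\[
v(x+e+e')-v(x+e)-v(x+e')+v(x)
\]
is orthogonal to both $e$ and $e'$. Its projection on a plane $P$ therefore vanishes for all unit $e,e'\in P$. Differentiating in the angles of $e$ and $e'$ shows that, on $\Omega_5$, the projection of $v$ on $P$ has vanishing second derivatives along $P$. For $y\in\Omega_6$, the function $s\mapsto\ip{v(y+se)}e$ is thus affine on $[0,1]$ and has equal end values. So the symmetric gradient of $v$ vanishes on $\Omega_6$, and $v=b+Sx$ there. This form survives removal of the mollifier. Call the resulting affine field $V$.

Finally, suppose that $\mu_x$ is the point mass at $V(x)$ almost everywhere on an open set. By the first paragraph and \eqref{eq:flex}, the same holds at almost every $x$ whose unit sphere meets that set. Finitely many such extensions cover $\Omega$.
\end{proof}

A \emph{realisation} is a balanced choice $(Y_j,Z_j')_{j\in\cB}$ of positions and labels that generates the observed graph on $\cB$.

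\begin{lemma}[Rigidity]\label{lem:rigid}
It is very likely that a realisation exists and that, for every realisation, there are isometries $T_x$ of $\R^m$, piecewise constant in $x\in Q$, such that $F(x)=T_xx$ satisfies the following.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $|F(x')-T_xx'|\le C_2/N$ if $|x-x'|\le3$, and $|F(x)-F(x')|\ge\frac54$ otherwise. Here $C_2\ge1$.
\item The errors $d_j=|Y_j-F(X_j)|$ are uniformly $o(1)$, and for all $z\in Q$ and $w>0$,
\[
\#\{j\in\cB:|X_j-z|\le3,\ d_j>w\}\le CN(\tau/w)^{10}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the events of Lemmas~\ref{lem:count} and~\ref{lem:mix}.

\emph{Step 1: accuracy $o(1)$.} We claim that, uniformly over patches and realisations, some isometry $T$ has $|Y_j-TX_j|=o(1)$ for all base vertices of the patch. Take any sequence of patches and realisations. Base vertices in a patch are at bounded graph distance. After translations and passage to a subsequence, the patches converge to a box $\Omega$, and the sets $\{(X_j,Y_j)\}$ converge in the Hausdorff metric to a compact set $\mathcal R$ that projects onto $\Omega$. It suffices to show that $\mathcal R$ is the graph of an isometry.

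We count common neighbours, as in \cite{DDHM22}. By balance, $i$ and $j$ have
\[
\beta N\bigl(\vol(Q\cap B(X_i,1)\cap B(X_j,1))+o(1)\bigr)
\]
common base neighbours, and the same formula holds with $Y$. Taking $i=j$ shows that $B(X_i,1)\subseteq Q$ implies $\vol(B(Y_i,1)\setminus Q)=o(1)$. The volume of a lens is strictly decreasing in the distance between the centres. So, over the points of $\Omega$ at distance more than $1$ from its boundary, $\mathcal R$ preserves all distances up to $1$. It is therefore the graph of an isometry $T$ there.

For $(x,y),(x',y')\in\mathcal R$, $|x-x'|<1$ implies $|y-y'|\le1$, and $|x-x'|>1$ implies $|y-y'|\ge1$. Suppose that the unit sphere about $x$ meets an open set over which $\mathcal R$ is the graph of $T$. Then $|y-Tx'|=1$ for all $x'$ in an open part of that sphere, so $y=Tx$. Finitely many such extensions prove the claim.

\emph{Step 2: halving the typical error.} Fix $\eta\le\beta\eta_0$. We claim that there are $K$ and $t_0$ such that the following holds for large $n$ and $K/N\le t\le t_0$. If the errors $|Y_j-TX_j|$ in a patch are at most $t_0$, and at most $\eta N$ of them exceed $t$, then some isometry $T'$ has $|T'-T|\le Ct$ on the patch and at most $\eta N$ errors above $t/2$. Here $C$ is one more than the constant of Lemma~\ref{lem:inf}.

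Otherwise there is a sequence of counterexamples with $n\to\infty$, $t\to0$, $Nt\to\infty$ and maximal error tending to $0$. Normalise so that $T$ is the identity and the patches converge to $\Omega$. Put $u_j=Y_j-X_j$ and $v_j=u_j/t$. Discard the $o(N)$ vertices with $Z_j=1$ or $Z_j'=1$. Along a subsequence, the counting measure of the points $(X_j,v_j)$, divided by $\beta N$, converges to a measure $dx\,\mu_x(da)$ on $\Omega\times\mathbb H$. The complement of the closed set $\{|v|\le1\}$ has mass at most $\eta/\beta\le\eta_0$.

We verify \eqref{eq:flex}. The function $\Psi=\ip{a_0'a_1-a_0a_1'}{x-x'}$ is continuous in $((x,a),(x',a'))$. Let $O,O'$ be open sets such that on $O\times O'$ it has constant sign and $|\Psi|\ge\gamma>0$. If $(X_i,v_i)\in O$ and $(X_j,v_j)\in O'$, then
\[
\ip{u_i-u_j}{X_i-X_j}=t\Psi\sqrt{(1+|v_i|^2)(1+|v_j|^2)}
\]
has absolute value at least $\gamma\max(t,|u_i|,|u_j|)$. In comparison, $|u_i-u_j|^2$ is negligible. Hence $|Y_i-Y_j|^2-|X_i-X_j|^2$ has the sign of $\Psi$ and absolute value at least $\gamma t$. Both configurations give the same graph, so $|X_i-X_j|$ avoids an interval of length $\gamma t/3$ on one side of $1$.

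Apply Lemma~\ref{lem:mix} to these two sets of vertices, along a further subsequence. Their limiting densities dominate those of $\beta\,dx\,\mu_x(da)$ restricted to $O$ and $O'$. So $O\times O'$ is null for $dx\,\sigma(de)\mu_x(da)\mu_{x+e}(da')$, with $x'=x+e$. Countably many such products cover $\{\Psi\ne0\}$, which proves \eqref{eq:flex}.

By Lemma~\ref{lem:inf}, all but $o(N)$ vertices satisfy $|v_j-V(X_j)|<\frac14$. The isometry
\[
T'x=\exp(tS)x+tb=x+tV(x)+O(t^2)
\]
contradicts the choice of the sequence. This proves the claim.

\emph{Step 3: the map $F$.} Start from Step~1 and iterate Step~2. The changes of isometry form a geometric series, so the maximal error remains $o(1)$. Each patch $\Omega(z)$ obtains an isometry $T^z$ with at most $\eta N$ errors above $K/N$.

Let $|z-z'|\le5$, and take $m+1$ small balls of fixed radius about the vertices of a unit simplex inside $\Omega(z)\cap\Omega(z')$. If $\eta$ is small, each ball contains a vertex whose error is at most $K/N$ for both isometries. Therefore $|T^z-T^{z'}|\le CK/N$ on $\Omega(z)$. Set $T_x=T^{z(x)}$, where $z(x)$ is a nearest point of a finite $1$-net of $Q$. This gives the first part of (a), with $C_2=CK$, and $\max_jd_j=o(1)$.

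If $|Y_i-Y_j|<\frac32$, then $i$ and $j$ have a common neighbour, so $|X_i-X_j|\le2+o(1)$. Every point of $Q$ is within $o(1)$ of a base vertex, so the second part of (a) follows. Let $b(w)$ be the maximum over $z$ of the count in (b). We have also shown that $b(CK/N)\le\eta N$.

\emph{Step 4: expansion.} Let $U_k=U_0\Gamma^k$ and $w_k=K'U_k\tau$, with constants $U_0,K'\ge1$. Consider the $O(\log n)$ values $k\ge0$ with $\Gamma w_k\le u_*$, and abbreviate $U=U_k$, $w=w_k$ and $s=\lceil NU^{-10}\rceil$. We claim that the following is very likely if $U_0$ is large, whatever the value of $K'$. For every set $S$ of $s$ base vertices in a ball of radius $3$, and every choice of one piece at scale $w$ for each of them, the union of the pieces contains at least $cUs$ base vertices.

If $s\ge2$, then Lemma~\ref{lem:count}(c) and $\cK_w\le\min(\cK,2/w)$ give, for $i\in S$,
\[
\sum_{j\in S}\cK_w(X_i-X_j)\le Cs^{1/3}N^{2/3}+C\Lambda/w\le CN/U .
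\]
By Cauchy--Schwarz and Lemma~\ref{lem:geo}(a), the union has volume at least $(c_0sw)^2/(Csw^2N/U)$. It also has volume at least $c_0w\ge c_0U/N$. So for every $s\ge1$ its volume is at least $v_*=c\max(sU/N,w)$.

Given the positions in $S$, a set of volume at least $v_*$ contains fewer than $\beta Nv_*/4$ other base vertices with probability at most $\exp(-cNv_*)$. The expected number of choices of $S$ and of the pieces is at most $n(CN/s)^s\le n(CU^{10})^s$. Now $Nv_*\ge csU$. Also $Nv_*\ge c\max(NU^{-9},U\Lambda)\gg\log n$, as one sees by comparing $U$ with $M^{1/10}$. A union bound proves the claim.

\emph{Step 5: the tail.} Choose $U_0$ large, then $\eta\le U_0^{-10}$ small enough for Steps~2 and~3, and then $K'$ large. We show by induction that
\[
b(w_k)\le2\Gamma^{10}NU_k^{-10},
\]
which implies (b). Step~3 gives the case $k=0$. If $\Gamma w_k>u_*$, then $b(w_{k+1})=0$.

Otherwise use the notation of Step~4. Call a base vertex $j$ \emph{regular} if $w\ge2\delta'$ or $Z_j=Z_j'=0$. Two regular vertices have connection radius in $[1,1+w/2]$ in both configurations. Irregular vertices exist only if $w<2A\delta$. So a ball of radius $5$ contains at most $C\bar pN\le CN(\tau/w)^{10}\le NU^{-10}$ of them.

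Suppose that $b(\Gamma w)>2NU^{-10}$. Then some ball of radius $3$ contains $s$ regular vertices $i$ with $d_i>\Gamma w$. For each of them take the piece given by Lemma~\ref{lem:geo}(b) with $u=T_{X_i}^{-1}Y_i-X_i$. Every regular $j$ in that piece has $d_j>w$. Indeed, otherwise $|T_{X_i}^{-1}Y_j-X_j|\le2w$, and $ij$ would be an edge in exactly one of the two configurations. Step~4 and the induction hypothesis now give
\[
cUs\le Cb(w)+NU^{-10}\le Cs .
\]
The constants here do not depend on $U_0$ or $K'$, so this is false for large $U_0$.
\end{proof}

Fix a rule that selects a realisation from the graph on $\cB$, and put $f_j=Y_j$ for $j\in\cB$. For a pool vertex $v$ and a trial position $y$, the \emph{violation} of $j$ is $(|y-f_j|-1)_+$ if $j$ is adjacent to $v$, and $(1-|y-f_j|)_+$ otherwise. Let $\mathcal L_v(y)$ be the sum of the squared violations of the base vertices, omitting the $\lceil C_0\Lambda\rceil$ largest. Let $f_v$ minimise $\mathcal L_v$, with ties broken by a fixed rule. For every vertex define
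\[
D_j=|f_j-F(X_j)|+\delta'Z_j+C_2/N .
\]
The points $f_j$ are observable, whereas $F$ and $D_j$ are used only in the analysis. Given the positions and labels of the base, $D_v=D(X_v,Z_v)$ for one function $D$ and all pool vertices $v$. By Lemma~\ref{lem:rigid}(a),
\begin{equation}\label{eq:frame}
|f_j-T_xX_j|+\delta'Z_j\le D_j\qquad\text{whenever }|X_j-x|\le3 .
\end{equation}

\begin{lemma}[Localisation]\label{lem:loc}
It is very likely that $\sup D=o(1)$ and that, for all $z\in Q$, $\zeta\in\{0,1\}$ and $0<w\le w'\le\frac1{20}$,
\begin{equation}\label{eq:loc}
\vol\{x\in Q\cap\Sigma(z,w'):D(x,\zeta)>w\}\le Cw'\Bigl(\frac{\tau+\zeta\delta}w\Bigr)^3 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\zeta$, and put $\tilde\tau=\tau+\zeta\delta$ and $\tilde D_j=D_j+\zeta\delta'$ for $j\in\cB$. We may assume that $w/\tilde\tau$ exceeds a large constant. After adjusting constants, it suffices to treat dyadic $w,w'$ and points $z$ of a $1/N$-net, and to bound the volume on which $|f_v-F(x)|\ge\Gamma w$.

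\emph{Step 1: the loss at the true position.} Let $v$ have position $x$ and label $\zeta$. By \eqref{eq:frame} and Lemma~\ref{lem:rigid}(a), the violation of $j$ at $y=F(x)$ is at most $\tilde D_j$, and it vanishes unless $X_j\in\Sigma(x,\tilde D_j)$. Hence
\[
\mathcal L_v(F(x))\le R(x):=\sum_{j\in\cB\setminus J_z}\tilde D_j^2\,\ind\{X_j\in\Sigma(x,4\tilde D_j)\}=o(N).
\]
If $|y-F(x)|$ exceeds a fixed constant, then Lemma~\ref{lem:geo}(c) and balance give at least $cN$ violations of size at least $c$. This proves $\sup D=o(1)$.

By Lemma~\ref{lem:rigid}(b) and $\bar p\le(\tau/\delta)^{10}$, at most $CN2^{-10i}$ base vertices within distance $3$ of $z$ have $\tilde D_j>2^i\tilde\tau$. Lemmas~\ref{lem:geo}(a) and~\ref{lem:count}(c) therefore give
\begin{equation}\label{eq:R}
\int_{\Sigma(z,w')}R\le Cw'\sum_{j\in\cB\setminus J_z}\tilde D_j^3\,\cK(z-X_j)\le Cw'\sum_{i\ge0}(2^i\tilde\tau)^3N2^{-10i/3}\le Cw'N\tilde\tau^3 .
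\end{equation}

\emph{Step 2: the loss elsewhere.} Put $a=c_0\beta/8$. Call $x$ \emph{rich} if each of its pieces at scale $w$ contains at least $4aNw$ base vertices, and \emph{poor} otherwise. Suppose that $x$ is rich and $R(x)\le aNw^3/16$. Let $\Gamma w\le|y-F(x)|\le u_*$, and take the piece from Lemma~\ref{lem:geo}(b) with $u=T_x^{-1}y-x$. At most $16R(x)/w^2\le aNw$ of its vertices outside $J_z$ have $\tilde D_j>w/4$. Each of its other vertices outside $J_z$ has violation at least $w$. Since $2\lceil C_0\Lambda\rceil\le aNw$, we get $\mathcal L_v(y)\ge2aNw^3>R(x)$. Thus $|f_v-F(x)|<\Gamma w$. By \eqref{eq:R} and Markov's inequality, it remains only to bound the volume of poor points.

\emph{Step 3: poor points.} By Lemma~\ref{lem:count}(b) we may assume $w<C_1/M$. Put $\eta=(\tau/w)^3$ and $J=\lceil w^{-1/4}\rceil$. As $\Lambda/N=1/(M\log M)$, we have $\eta\ge(C_1\log M)^{-3}\gg J\sqrt w$. Sample $J$ independent uniform points of $Q\cap\Sigma(z,w')$. A ball of radius $\sqrt w$ occupies a fraction at most $C\sqrt w$ of this set. So if a fraction at least $\eta$ of the set is poor, the sample is poor and $\sqrt w$-separated with probability at least $(\eta/2)^J$.

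Conversely, fix a separated sample and one piece for each of its points. Two pieces overlap in volume at most $Cw^{3/2}$, so their union has volume at least $\frac34Jc_0w$. It contains fewer than $4aJNw$ base vertices with probability at most $\exp(-cJNw)$. By Fubini's theorem, the poor fraction is at least $\eta$ with probability at most
\[
(4m/\eta)^J\exp(-cJNw)\le\exp(-cJNw/2),
\]
because $Nw\ge w/\tau$ is large. Finally $JNw\ge N(M\log M)^{-3/4}\gg\log n$, which permits a union bound over $z,w,w'$.
\end{proof}

Let $\nu=N\,dx\otimes\mathrm{Bernoulli}(p)$ on $Q\times\{0,1\}$. An \emph{exploration} of width $w$ starts from a fixed root. At each step it \emph{examines} one point $x$ that has been revealed but not yet examined, by revealing all new vertices in $\Sigma(x,w)$ together with their labels. These are the \emph{offspring} of $x$.

\begin{lemma}[Tree approximation]\label{lem:tree}
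Let $N\ge n^\alpha$ and $Nw\le(\log n)^3$. Consider an exploration among $n'\in[n/2,n]$ independent vertices that makes at most $n^{o(1)}$ steps, with all its shells inside $Q$. It can be coupled to an ideal exploration, in which the offspring sets are independent Poisson processes on the shells with intensity $(n'/n)\nu$, so that the following holds with probability $1-o(1)$. The explorations agree, and the only revealed pairs whose distance is within $w$ of $1$ are parent--offspring pairs.
\end{lemma}

\begin{proof}
With probability $1-o(1)$ the ideal exploration reveals at most $L'$ points, for some $L'=n^{o(1)}$. Generate them one at a time. If the earlier points are $\sqrt w$-separated, then by Lemma~\ref{lem:geo}(a) the next point has probability at most $CL'\sqrt w$ of lying within $\sqrt w$ of one of them, or in the shell of one other than its parent. Since $L'^2\sqrt w\to0$, this never happens with probability $1-o(1)$. In particular, no ideal offspring falls in a previously examined shell.

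In the real exploration, the unrevealed vertices are i.i.d.\ and uniform outside the examined shells. So each step reveals a binomial process on the unexamined part of a shell. Its total variation distance from the corresponding Poisson process is at most $n^{-1+o(1)}$. Summing over the steps gives the coupling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:almost}}

\paragraph{Proof of (i).} The proof of Theorem~\ref{thm:exact}(i) below uses only \eqref{eq:A}, $\lambda\ge c\log n$ and $\lambda\ge(1+\varepsilon)\lambda_*$. Since $\lambda_*\le C\log n$, it covers the case $\lambda>(\log n)^2$. We therefore assume $\lambda\le(\log n)^2$, so that $\tau\le C/N$. Take $\beta=\frac13$ and condition on a base for which Lemmas~\ref{lem:rigid} and~\ref{lem:loc} hold. Put
\[
h=\lceil2\log\log n\rceil,\qquad\theta=(2h)^{-1/2}.
\]
By the choice of $K_1$ we may assume $\lambda\theta^{m+1}\ge K$, for a constant $K$ as large as we wish. In particular $\lambda\theta^2\to\infty$, so $C_2/N\le\delta\theta^2/100$.

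\emph{Step 1: the estimator.} Consider a subtree of $G$ on pool vertices, rooted at $v$, with all leaves at depth $h+1$. Assign the point $\hat x_j=f_j$ to each $j\ne v$, and an arbitrary point $\hat x_v$ to the root. For a child $j$ of $i$, write $\hat x_i-\hat x_j=\rho_j\bn_j$ with $\rho_j>0$ and $|\bn_j|=1$. For $i\ne v$ and a unit vector $d$, put
\[
s_i(d)=\frac\delta{100}\bigl(\theta^2+|d-\bn_i|^2\bigr).
\]
The tree is \emph{taut} if $\hat x_v$ can be chosen so that the following holds. For each non-leaf $i$ and each unit vector $d$, there are two children $j,j'$ of $i$ with
\[
|\bn_j-d|,\ |\bn_{j'}-d|\le\theta,\qquad|f_j-f_{j'}|\ge\frac\theta{10},\qquad
\rho_j,\rho_{j'}\in\begin{cases}[1+\delta/2,1+\delta],&i=v,\\ [1-s_i(d),1],&i\ne v.\end{cases}
\]
The estimator selects the roots of taut trees.

\emph{Step 2: most core vertices are selected.} Let $v$ be a core vertex at distance at least $2h+4$ from the boundary of $Q$. This excludes a fraction $o(1)$ of positions, because $\ell\ge n^{\alpha/m}$. Take $\hat x_v=F(X_v)$ and explore from $v$ to depth $h+1$ with width $2\delta$. The ideal exploration has expected size at most $(C\lambda)^{h+1}=n^{o(1)}$, so by Lemma~\ref{lem:tree} we may work with it. Call a vertex \emph{accurate} if it is peripheral and $D\le w_0:=10^{-4}\delta\theta^2$. We use only accurate vertices below the root.

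Fix a maximal $\theta/10$-separated set $\mathcal D\subseteq\mathbb S^{m-1}$. For each $d\in\mathcal D$ choose two caps of radius $\theta/10$ that lie within $\theta/2$ of $d$ and are at least $\theta/5$ apart. Let $i$ be an accurate vertex at $x$, let $R_x$ be the linear part of $T_x$, and put $s=s_i(d)\ge100w_0$. Each of the two caps defines a \emph{target}
\[
\{x-\rho R_x^{-1}e:\ e\text{ in the cap},\ 1-s/4<\rho<1-s/8\}.
\]
For the root use $1+0.6\delta<\rho<1+0.9\delta$ instead, and put $s=\delta$. An accurate vertex $j$ in a target is adjacent to $i$, and $|\hat x_i-\hat x_j-\rho e|\le2w_0$ by \eqref{eq:frame}. Also $s_i(d')\ge s_i(d)/2$ if $|d'-d|\le\theta/10$. So one accurate child in every target meets the requirement at $i$.

A target has volume at least $c\theta^{m-1}s$. By \eqref{eq:loc}, the part of it on which $D(\cdot,0)>w_0$ has volume at most $Cs(\lambda\theta^2)^{-3}=o(\theta^{m-1}s)$. For $i\ne v$, the number of accurate vertices in the target is thus Poisson with mean at least $cK(1+|d-\bn_i|^2/\theta^2)$.

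We show, by induction from the leaves, that an accurate vertex has a subtree meeting all the requirements with probability at least $\frac12$, whatever its position and direction $\bn_i$. The subtrees of different offspring are independent. By Poisson thinning, the failure probability is at most
\[
\sum_{d\in\mathcal D}2\exp\bigl(-cK(1+|d-\bn_i|^2/\theta^2)\bigr)\le C\exp(-cK)\le\tfrac12 .
\]
At the root it is at most $C\theta^{1-m}\exp(-cK\theta^{-2})=o(1)$. The expected number of missed core vertices is therefore $o(np)$.

\emph{Step 3: a false positive forces a tree of errors.} Suppose that a peripheral vertex $v$ is the root of a taut tree. Put $u_i=F(X_i)-\hat x_i$, and for $j\ne v$ put $a_j=\ip{u_j}{\bn_j}+\delta'Z_j$, so that $a_j\le D_j$. If $j$ is a child of a peripheral vertex $i$, then $|F(X_i)-F(X_j)|\le1+\delta'Z_j+C_2/N$. Projecting on $\bn_j$ gives
\begin{equation}\label{eq:pull}
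a_j\ge\ip{u_i}{\bn_j}+\rho_j-1-\delta\theta^2/100 .
\end{equation}
At each peripheral non-leaf $i$, keep the two children that belong to $d=u_i/|u_i|$, taking any $d$ if $u_i=0$. Stop at core vertices. The children kept satisfy $\ip{u_i}{\bn_j}\ge(1-\theta^2/2)|u_i|$.

At the root, \eqref{eq:pull} gives $a_j\ge|u_v|/2+\delta/3$. Now let $i\ne v$ be peripheral with $a_i\ge\delta/10$. Then $|d-\bn_i|^2\le2$ and
\[
|u_i|=a_i+\tfrac12|u_i|\,|d-\bn_i|^2\ge a_i+\tfrac\delta{20}|d-\bn_i|^2 .
\]
Substituting in \eqref{eq:pull} yields both $a_j\ge(1-\theta^2)a_i$ and $a_j\ge|u_i|/2$. Since $(1-\theta^2)^h\ge\frac12$, every non-root vertex kept has $a_j\ge\delta/6$.

We have found a binary tree of distinct vertices, each of whose leaves is a core vertex or has depth $h+1$. Its non-root vertices have $D\ge\delta/6$. The children $j,j'$ of a vertex $i$ satisfy
\begin{equation}\label{eq:wit}
X_i\in\Sigma(X_j,CD_j)\cap\Sigma(X_{j'},CD_{j'}),\qquad \tfrac\theta{10}-D_j-D_{j'}\le|X_j-X_{j'}|\le1,
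\end{equation}
and, unless $i$ is the root,
\begin{equation}\label{eq:wit2}
D_i\le3\min(D_j,D_{j'}).
\end{equation}

\emph{Step 4: counting trees of errors.} Define functions on $Q\times\{0,1\}$ by $g_0=\ind\{D\ge\delta/6\}$, $g_{k+1}(x,1)=1$ and
\[
g_{k+1}(x,0)=\iint\ind\{\text{\eqref{eq:wit} and \eqref{eq:wit2} hold}\}\,g_k(y)g_k(y')\,\nu(dy)\nu(dy'),
\]
where $(x,0)$ is the parent and $y,y'$ are the marked positions of the children. The pool vertices are independent and the tree has distinct vertices. Hence $g_k$ bounds the expected number of subtrees of the above kind below a vertex at depth $h+1-k$. Put
\[
I_k=\sup_{z\in Q}\frac1N\int_{|x-z|\le3}(ND)^2g_k\,d\nu .
\]
Cover the ball by boundedly many shells of width $\frac1{20}$. Then \eqref{eq:loc} gives $I_0\le C/\lambda$, and it shows that label $1$ contributes at most $Cp\lambda^2$ to each $I_k$.

For label $0$, integrate first over the position of the parent. By Lemma~\ref{lem:geo}(a), the positions allowed by \eqref{eq:wit} have volume at most $CD_jD_{j'}/\theta$. By \eqref{eq:wit2}, $(ND_i)^2\le9(ND_j)(ND_{j'})$. Consequently
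\[
I_{k+1}\le Cp\lambda^2+C\theta^{-1}I_k^2 .
\]
Thus $I_k'=C\theta^{-1}I_k$ satisfies $I_{k+1}'\le I_k'^2+\epsilon_n$, with $\epsilon_n=pn^{o(1)}$, and $I_0'\le C/(\lambda\theta)\le\frac14$. By induction,
\[
I_k'\le\max\bigl(2^{-2^k-1},\,2\epsilon_n\bigr).
\]
As $2^h\gg\log n$ and $p\ge1/n$, we obtain $I_h\le pn^{o(1)}$.

Finally, integrate over the root in the same way, using $ND\ge1$. The expected number of false positives is at most $Cn\theta^{-1}I_h^2\le n^{1+o(1)}p^2=o(np)$. Since $|\cC|/(np)\to1$ in probability, this and Step~2 prove (i). \hfill$\square$

\paragraph{Proof of (ii).} Let $\P_\zeta=\P(\,\cdot\mid Z_1=\zeta)$. We first show that, uniformly over sets $\mathcal A$ of graphs,
\begin{equation}\label{eq:dom}
\P_1(G\in\mathcal A)\le n^{o(1)}\P_0(G\in\mathcal A)+o(1).
\end{equation}
Put $w=(\log n)/N$, $\omega=1/(N\log n)$ and $L=\lfloor\sqrt{\log n}\rfloor$. With probability $1-o(1)$, $X_1$ is at distance at least $2L+4$ from the boundary. We explore from $X_1$ with width $w$, examining only the root and the vertices moved below. We describe the procedure in the ideal exploration. During its first $L+1$ steps no core vertex is revealed, with probability $1-o(1)$, so we treat all offspring as peripheral.

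\emph{Step 1: the cascade.} The root stays fixed. Each offspring $j$ with $1-2\omega<|X_j-X_1|<1+\delta$ is moved radially to distance $1-2\omega$. Suppose that $i$ has been moved to $\tilde X_i=X_i+u_i$, and let $j$ be an offspring of $i$.
\begin{itemize}[itemsep=1pt]
\item If $|X_j-X_i|<1$ and $|X_j-\tilde X_i|>1-2\omega$, move $j$ along the ray from $\tilde X_i$ to distance $1-2\omega$.
\item If $|X_j-X_i|\ge1$ and $|X_j-\tilde X_i|<1+2\omega$, move it along that ray to distance $1+2\omega$.
\end{itemize}
Write $X_j=\tilde X_i+\rho e$. By \eqref{eq:lin} and $w^2\ll\omega$, a moved offspring has $|u_j|\le|\ip{u_i}e|+3\omega$. So all displacements in the first $L+1$ generations are at most $\delta+3(L+1)\omega\le w/10$.

Put $s_j=4mV_mN|u_j|$ and $\omega'=12mV_mN\omega=o(1)$. In polar coordinates about $\tilde X_i$, the pairs $(e,s_j)$ of the moved offspring have intensity at most
\[
\sigma(de)\,ds\;\ind\bigl\{0\le s\le s_i|\ip e{u_i/|u_i|}|+\omega'\bigr\}.
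\]
For the root, the intensity of $s_j$ is at most $ds$ on $[0,s_0]$, where $s_0=C(\lambda+1)$.

\emph{Step 2: the cascade is small.} Let
\[
\psi(s)=\sum_{k\ge0}\frac{(bs)^k}{(k!)^{(m+1)/2}} .
\]
We have $\int|e_1|^k\sigma(de)\le Ck^{-(m-1)/2}$ for $k\ge1$. If $b=b(m)$ is large, termwise integration therefore gives
\[
\int\!\!\int_0^{s|e_1|}\psi(t)\,dt\,\sigma(de)\le\frac{\psi(s)-1}4 .
\]
Since $\psi'\le b\psi$, extending the inner integral by $\omega'$ adds at most $\psi(s)/4$. By induction on the number of generations, a moved vertex with value $s$ has expected progeny at most $2\psi(s)$ up to generation $L+1$, itself included. Indeed,
\[
1+2\Bigl(\frac{\psi-1}4+\frac\psi4\Bigr)\le2\psi .
\]
The inequality $\sum_kx_k^q\le(\sum_kx_k)^q$, with $q=(m+1)/2$, gives $\psi(s)\le\exp(Cs^{2/(m+1)})$. Hence the expected number of vertices moved in the first $L+1$ generations is at most
\[
2s_0\psi(s_0)\le\exp\bigl(C(\lambda+1)^{2/(m+1)}\bigr)\le(\log n)^{1/4},
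\]
provided $K_2$ is small. With probability $1-o(1)$, the cascade ends after moving at most $L$ vertices.

\emph{Step 3: comparison of volumes.} Let $\mathcal X$ be the set of configurations, consisting of all positions and the labels $Z_2,\dots,Z_n$, with the following properties:
\begin{itemize}[itemsep=1pt]
\item $X_1$ is far from the boundary as above, and the cascade moves a set $T$ of at most $L$ vertices;
\item all its offspring are peripheral, and the last conclusion of Lemma~\ref{lem:tree} holds;
\item every shell $\Sigma(X_i,2w)$ contains at most $(\log n)^2$ vertices.
\end{itemize}
By Step~2, Lemma~\ref{lem:tree} and Chernoff's bound, $\P(\mathcal X)\to1$.

Given a configuration in $\mathcal X$, change $Z_1$ from $1$ to $0$ and place each $j\in T$ anywhere in $B(\tilde X_j,\omega)$. The graph does not change. Parent--offspring pairs keep their status by construction. Every other pair that meets $T\cup\{1\}$ had a distance differing from $1$ by more than $w$.

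In a configuration, let $\mathcal H$ be the graph of pairs whose distance is within $w$ of $1$. After the modification,
\begin{equation}\label{eq:H}
\mathcal H\text{ has maximum degree at most }(\log n)^2,\text{ and }T\cup\{1\}\text{ is connected in }\mathcal H .
\end{equation}
Let $\mathcal X_T$ consist of the configurations in $\mathcal X$ with moved set $T$ whose graph with $Z_1=1$ lies in $\mathcal A$. Let $\mathcal Y_T$ consist of all configurations that satisfy \eqref{eq:H} and whose graph with $Z_1=0$ lies in $\mathcal A$. Apply Fubini's theorem to the pairs in $\mathcal X_T\times\mathcal Y_T$ that differ only in the positions of $T$, each by less than $w$. This gives
\[
\P(\mathcal X_T)\,\omega^{m|T|}\le\P(\mathcal Y_T)\,w^{m|T|}.
\]
A connected set of $k+1$ vertices containing $1$ is traced by a walk of length $2k$ from $1$. So a configuration belongs to at most $(L+1)(\log n)^{4L}$ of the sets $\mathcal Y_T$ with $|T|\le L$. Summing over $T$ proves \eqref{eq:dom}, with the factor $(L+1)(\log n)^{(2m+4)L}=n^{o(1)}$.

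\emph{Step 4: conclusion.} If $|\hC|>n^{1-\alpha/2}$ and $|\cC|\le2np$, then $|\hC\triangle\cC|\ge|\cC|$. We may therefore replace such an output by the empty set. By symmetry \eqref{eq:dom} holds for every vertex, so
\[
\E|\hC\cap\cC|=p\sum_v\P(v\in\hC\mid Z_v=1)\le pn^{o(1)}\E|\hC|+o(np)=o(np).
\]
As $|\cC|/(np)\to1$ in probability, (ii) follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:exact}}

Note that $\alpha\log n\le\lambda_*\le C\log n$.

\paragraph{Proof of (i).} Here $\tau=o(\delta)$ by \eqref{eq:tau}. Fix small $\beta,\gamma>0$ and condition on a base for which Lemmas~\ref{lem:rigid} and~\ref{lem:loc} hold. Since $p\delta^3\le\tau^3$, \eqref{eq:loc} gives
\begin{equation}\label{eq:nu}
\nu\{(x,\zeta):x\in\Sigma(z,w'),\ D(x,\zeta)>w\}\le CNw'(\tau/w)^3 .
\end{equation}
For a pool vertex $v$, let $H_v(y)$ be the number of other pool vertices whose violation at $y$ exceeds $\gamma\delta$. Select $v$ if $H_v(y)>\gamma\lambda$ for every $y\in\R^m$. We condition further on $X_v=x$ and on $Z_v$.

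\emph{Step 1: peripheral vertices.} Let $Z_v=0$. By \eqref{eq:frame}, a vertex counted by $H_v(F(x))$ has $D_j>\gamma\delta$ and $X_j\in\Sigma(x,D_j)$. Summing \eqref{eq:nu} over dyadic scales shows that the binomial variable $H_v(F(x))$ has mean at most $CN\tau^3/(\gamma\delta)^2=o(\lambda)$. It exceeds $\gamma\lambda$ with probability at most $o(1)^{\gamma\lambda}\le n^{-3}$.

\emph{Step 2: core vertices.} Let $Z_v=1$, and suppose that $x$ is within distance $2$ of exactly $k$ facets of $Q$. After a symmetry of the cube, $x+\rho e\in Q$ for all $e\in O_k$ and $\rho\le2$. Write $y=T_x(x+\delta a)$, and let $R$ be a large constant. Call a pool vertex \emph{usable} if it is peripheral and $D\le\gamma\delta$. By \eqref{eq:nu}, a shell of width $O(\delta)$ contains $o(\lambda)$ unusable pool vertices in expectation.

If $\delta|a|>u_*$, then Lemma~\ref{lem:geo}(c) gives $H_v(y)\ge cN>\gamma\lambda$, on the very likely event that the pool is balanced. If $R\le|a|\le u_*/\delta$, apply Lemma~\ref{lem:geo}(b) at scale $R\delta/\Gamma$. All usable vertices in one of the $2m$ pieces are counted by $H_v(y)$. Each piece contains at least $cR\lambda$ of them in expectation. For large $R$, it is very likely that each contains more than $\gamma\lambda$.

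For $|a|\le R$, choose $a'$ within $\gamma$ of $a$ from a fixed finite net, and consider
\[
\bigl\{x+(1+\delta s)e:\ e\in O_k,\ s\text{ strictly between }1\text{ and }\ip{a'}e,\ |s-\ip{a'}e|>4\gamma\bigr\}.
\]
A usable vertex $j$ in this set is adjacent to $v$ exactly when $s<1$. By \eqref{eq:lin} and \eqref{eq:frame}, $|y-f_j|$ differs from $1+\delta(s-\ip{a'}e)$ by at most $2\gamma\delta+O(\delta^2)$. So $j$ is counted by $H_v(y)$. By \eqref{eq:star}, the number of such vertices is binomial with mean at least $(\kappa_k-\beta-5\gamma)\lambda$. It is at most $\gamma\lambda$ with probability at most
\[
\exp\bigl(-(\kappa_k-\beta-6\gamma-\gamma\log(1/\gamma))\lambda\bigr)\le\exp\bigl(-(1-\varepsilon/4)\kappa_k\lambda\bigr),
\]
if $\beta$ and $\gamma$ are small.

\emph{Step 3: the union bound.} The expected number of core vertices near exactly $k$ facets is at most $Cnp\,\ell^{-k}\le C\exp(\kappa_k\lambda/(1+\varepsilon))$. The probability of any error is therefore
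\[
O(n^{-2})+\sum_{k=0}^mO\bigl(\exp(-\varepsilon\kappa_k\lambda/4)\bigr)\le n^{-c}.
\]
This proves (i). \hfill$\square$

\paragraph{Proof of (ii).} Let $k$ attain the maximum in \eqref{eq:star}, and let $a$ attain the minimum that defines $\kappa_k$. Fix a small $\gamma>0$, and put $w=\gamma/M$ and $W=C'/M$ with $C'$ large. Note that $\delta\le C/M$.

\emph{Step 1: hidden vertices.} Let $Q_k=[\gamma,2\gamma]^k\times[2,\ell-2]^{m-k}$. For $x\in Q_k$, let $E_x$ be the set of points $x+\rho e\in Q$ such that $\rho$ is within $2w$ of the interval with endpoints $1+\delta$ and $1+\delta\ip ae$. Membership in $Q$ forces $e_1,\dots,e_k\ge-3\gamma$. Hence
\[
N\vol E_x\le\kappa_k\lambda+C\gamma\log n,
\]
with $C$ independent of $\gamma$. Declare all marked points of $E_x\times\{0\}$ and $\Sigma(x,W)\times\{1\}$ \emph{forbidden} for $x$. Enlarge the forbidden set within $\Sigma(x,W)\times\{0,1\}$ so that its probability $q$ does not depend on $x$ and $nq\le\kappa_k\lambda+C\gamma\log n$. Call $v$ \emph{hidden} if $Z_v=1$, $X_v\in Q_k$ and no other vertex is forbidden for $X_v$.

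If $v$ is hidden, we can make it peripheral and move it anywhere in $B(X_v+\delta a,w)\subseteq Q$ without changing the graph. For vertices in $\Sigma(X_v,W)$ this follows from \eqref{eq:lin} and $W^2\ll w$. The other vertices are too far from the unit sphere to be affected.

\emph{Step 2: a hidden vertex exists.} Let $S$ be the number of hidden vertices. For small $\gamma$,
\[
\E S=np\,\ell^{-m}\vol(Q_k)(1-q)^{n-1}\ge c\gamma^k\exp(\varepsilon\kappa_k\lambda_*-C\gamma\log n)\ge n^c .
\]
From now on constants may depend on $\gamma$. Pairs at distance at most $W\log n$ contribute at most $CNp(W\log n)^m\,\E S=o(\E S)$ to $\E[S(S-1)]$. For other positions $x,x'$, the joint probability of being hidden is at most
\[
\bigl(1+O(q)\bigr)\exp\bigl(CNW^2\cK_W(x-x')\bigr)
\]
times the product of the individual probabilities, by Lemma~\ref{lem:geo}(a). The exponent is always $o(\log n)$ for these pairs. It is at most $C\sqrt W\log n$ if $|x-x'|\ge\sqrt W$, and it is zero if $|x-x'|>3$.

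If $N\ge n^{\alpha/2}$, then $W\le n^{-\alpha/3}$, and the pairs closer than $\sqrt W$ form a fraction $O(W)$ of $Q_k\times Q_k$. If $N<n^{\alpha/2}$, then $np\,\ell^{-m}=Np<1$, so $k<m$. In that case the pairs within distance $3$ form a fraction $O(1/\ell)\le n^{-c}$. In both cases $\operatorname{Var}S\le n^{-c}(\E S)^2$, and so $\P(S=0)\le n^{-c}$.

\emph{Step 3: every estimator fails.} Let $\mathcal F_v$ be generated by $G$ and by the positions and labels of all vertices except $v$. Let $\Pi_v^\zeta\subseteq Q$ be the set of positions at which $v$, with label $\zeta$, would have its observed neighbours. The conditional odds of $Z_v=1$ given $\mathcal F_v$ are
\[
\frac{p\vol\Pi_v^1}{(1-p)\vol\Pi_v^0}.
\]
By Lemma~\ref{lem:geo}(c), rescaled, and (VC), it is very likely that $B(x,1+\delta)\triangle B(x',1+\delta)$ contains a peripheral vertex whenever $x,x'\in Q$ and $|x-x'|\ge C/M$. On this event $\vol\Pi_v^1\le CM^{-m}$ for every core vertex $v$. A hidden vertex has $\vol\Pi_v^0\ge V_mw^m$ by Step~1, so its odds are at most $Cp$.

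Let $\mathcal O_v\in\mathcal F_v$ be the event that the odds are at most $Cp$. Conditioning on $\mathcal F_v$ gives
\[
\P(\hC=\cC,\ Z_v=1,\ \mathcal O_v)\le Cp\,\P\bigl(v\in\hC,\ \cC=\hC\setminus\{v\}\bigr).
\]
The events on the right are disjoint for different $v$. Summing over $v$ yields
\[
\P(\hC=\cC)\le Cp+\P(S=0)+O(n^{-3})\le n^{-c}.
\]
This proves (ii). \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}

Suppose that one of the two assertions fails for a sequence of fixed-radius models with $\delta=\delta_i\to0$. In the $i$th model choose $n_i>n_{i-1}$ so large that $\ell\ge i$ and that the optimal error probability, or respectively the optimal success probability, exceeds $1/\log n_i$. In both regimes $\lambda\ge c\log n$, so $N/\log n_i\ge c/\delta_i\to\infty$. Hence \eqref{eq:A} holds along $(n_i)$. The proof of Theorem~\ref{thm:exact} applies along any subsequence and bounds that probability by $n_i^{-c}$, which is a contradiction. \hfill$\blacksquare$

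\end{document}
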